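\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\def\cX{\mathcal{X}}
\def\cH{\mathcal{H}}
\def\dist{\mathsf{d}}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{On the Limiting Distribution of Ordinal Medoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordinal $K$-medoids based on triple comparisons selects $k$ points so as to minimize the average rank that a data point gives to its closest medoid. We study the empirical distribution of the medoids as $k\to\infty$. If the underlying distribution $Q$ has a density on a finite-dimensional normed space or a complete Riemannian manifold, the limit is $Q$ itself. This needs no moment or smoothness condition, and holds both for the population problem and for samples of any size $n$ with $n/k\to\infty$. For the population problem, the limit is also $Q$ whenever $Q$ is non-atomic and of type $\mathrm{III}_1$ under its local similarities and the optimal risk is of order $1/k$. This covers strongly separated self-similar measures with non-arithmetic weights, and Gaussian measures on Hilbert space with boundedly many eigenvalues per octave. We also characterize the spaces on which the method never loses part of the distribution. On a complete separable metric space without isolated points, the population medoids are tight with all limits equivalent to $Q$, for every non-atomic $Q$, if and only if the space is $\sigma$-finite dimensional in the sense of Nagata. The failure is visible on standard functional data: when Brownian motion is mixed with a non-atomic distribution on a finite-dimensional subspace, the population medoids concentrate on that subspace.
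\end{abstract}

\section{Introduction}

Center-based clustering serves two purposes. With few centers it splits a dataset into groups, and with many centers it replaces the dataset by a collection of prototypes. For the second purpose one needs to know how the prototypes are distributed. We address this question for the version of $K$-medoids that only uses triple comparisons. \citet{ACJ} proved that, for a fixed number of clusters, this method is consistent for the minimum of a certain population risk. Our subject is what the minimizers say about the underlying distribution.

\subsection{The Distribution of Cluster Centers}

For metric criteria the question belongs to quantization theory \citep{Zador,GL00}. Suppose that the loss is the $r$-th power of the distance and that $Q$ has a density $f$ on $\R^d$ with enough moments. Then the optimal centers are asymptotically distributed with density proportional to $f^{d/(d+r)}$ \citep{Bucklew}, and \citet{Gruber} gives versions on manifolds. For a self-similar measure, under separation and non-arithmeticity conditions, the limit is a self-similar measure whose weights generally differ from those of $Q$ \citep{GL05}. In both cases the prototypes give a distorted picture of the data.

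The known remedy within this family is to let $r\to0$, which leads to the logarithmic loss \citep{GL04}. \citet{KMJ} developed this into a clustering method, and showed that its population centers reproduce a density on $\R^d$ under a moment condition and a uniform convergence assumption. That is the closest earlier result we know of. It needs the numerical values of the distances.

\begin{quote}
{\em We prove that ordinal medoids reproduce every density on a finite-dimensional normed space or a complete Riemannian manifold, as soon as $k\to\infty$ and $k/n\to0$. For the population problem, when the optimal risk has order $1/k$, we derive the same conclusion from an ergodic property of $Q$. This applies to classes of fractal measures and of infinite-dimensional Gaussian measures.}
\end{quote}

\subsection{Ranks and Dimension}

With triple comparisons, each data point ranks all the others. Ordinal $K$-medoids is then the committee rule of \citet{CC} with Borda scores, in an election whose voters are also the candidates. That rule has no proportionality constraint, which is why \citet{Monroe} added one. \citet{Elkind} used simulations to study where its winners fall in the plane, and \citet{MSW} studied algorithms for it with a random committee as the benchmark.

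Ranks are also the input of nearest neighbor methods, for which the role of the metric space is well understood. \citet{Stone} proved that the nearest neighbor classifier is universally consistent in Euclidean space. \citet{Preiss83} showed that the Lebesgue differentiation theorem holds for all measures on a complete separable metric space exactly when the space is $\sigma$-finite dimensional in the sense of Nagata. By \citet{CG} and \citet{Pestov}, the same condition characterizes the universal consistency of the classifier. The obstruction is the presence of hubs, meaning points that are close neighbors of many points far from each other \citep{RNI}. Differentiation can fail even for Gaussian measures \citep{Preiss81}, and a spectral criterion in Hilbert space appears in \citet{LDT}. We are not aware of earlier work relating these conditions to the distribution of cluster centers.

\begin{quote}
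{\em We prove that, among complete separable metric spaces without isolated points, the $\sigma$-finite dimensional ones are exactly those on which the population medoids are asymptotically equivalent to every non-atomic distribution. In a $d$-dimensional normed space, their limiting density with respect to $Q$ is bounded above and below by constants depending only on $d$, however singular $Q$ may be.}
\end{quote}

\subsection{Setting and Content}

Throughout, $(\cX,\dist)$ is a complete separable metric space and $Q$ is a non-atomic Borel probability measure on it. Closed and open balls are written $B(x,r)$ and $B^\circ(x,r)$, and $C^r:=\{x:\dist(x,C)<r\}$. A tuple is a finite list of points, possibly with repetitions. For a probability measure $P$, a tuple $A$ and a point $x$, let $r=\dist(x,A)$, let $j$ be the number of entries of $A$ at distance $r$ from $x$, and set
\begin{equation}
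\rho_P(x,A):=P(B^\circ(x,r))+\frac{P(B(x,r))-P(B^\circ(x,r))}{j+1},
\end{equation}
with $\rho_P(x,\emptyset):=1$. This is the probability that $x$ prefers a draw from $P$ to all the entries of $A$, with ties broken at random. It can only decrease when entries are added to $A$. The risk and its optimal value are
\[
S(A,P):=\int\rho_P(x,A)\,dP(x),\qquad S_k(P):=\inf\{S(A,P):A\subset\supp(P),\ |A|=k\}.
\]
We say that $Q$ has {\em no ties} if, for $Q$-almost every $x$, all spheres centered at $x$ are $Q$-null. In that case $S(A,Q)$ is the population risk of \citet[Sec 3.2]{ACJ}.

We let $k\to\infty$, possibly along a subsequence, and consider two kinds of $k$-tuples $A_k$.
\begin{itemize}
\item {\em Population medoids} are any $A_k\subset\supp(Q)$ with $S(A_k,Q)\le S_k(Q)+o(1/k)$. In this case we put $P_k:=Q$.
\item {\em Sample medoids} are defined when $Q$ has no ties. Let $x_1,x_2,\dots$ be iid from $Q$, and let $n=n_k$ satisfy $n/k\to\infty$. With $R_i(a):=\#\{j\le n: j\ne i,\ \dist(x_i,x_j)\le\dist(x_i,a)\}$, we take $A_k$ to minimize
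\[
S_{\rm rank}(A):=\frac1n\sum_{i=1}^n\min_{a\in A}\frac{R_i(a)}{n-1}
\]
over the $k$-subsets of $\{x_1,\dots,x_n\}$. In this case we put $P_k:=Q_n$, the empirical distribution of the sample.
\end{itemize}
In the second case, almost surely, every nonempty tuple $A$ of sample points satisfies
\begin{equation}\label{rank}
\Big|\rho_{Q_n}(x_i,A)-\min_{a\in A}\frac{R_i(a)}{n-1}\Big|\le\frac1n.
\end{equation}
Thus in both cases $S(A_k,P_k)\le S_k(P_k)+o(1/k)$, and $P_k\to Q$ weakly, almost surely for samples \citep{Varadarajan}. The object of interest is the empirical distribution of the medoids,
\[
\mu_k:=\frac1k\sum_{a\in A_k}\delta_a .
\]

Section~\ref{sec:metric} contains the characterization by dimension, along with the tools used in the rest of the paper. Section~\ref{sec:ergodic} proves the ergodic criterion for $\mu_k\to Q$. Section~\ref{sec:density} treats densities and Section~\ref{sec:gauss} treats Gaussian measures. Section~\ref{sec:discussion} lists what we leave open.

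\section{Ordinal Medoids in Metric Spaces}\label{sec:metric}

Say that $Y\subset\cX$ has {\em order at most $N$} if there is $r_0>0$ such that, for all $a\in\cX$ and $y_0,\dots,y_N\in Y\cap B^\circ(a,r_0)$,
\begin{equation}\label{order}
\dist(y_i,y_j)\le\max\{\dist(y_i,a),\dist(y_j,a)\}\quad\text{for some } i\ne j.
\end{equation}
This is the same as having Nagata dimension at most $N-1$ in $\cX$ on some scale; see \citet{Pestov}. The property passes to the closure of $Y$, since it is violated by strict inequalities. The space is {\em $\sigma$-finite dimensional} if it is a countable union of sets of finite order. A $d$-dimensional normed space has order at most $3^d$: when \eqref{order} fails, the unit vectors in the directions $y_i-a$ are at mutual distance greater than 1.

We call the medoids {\em representative} if $(\mu_k)$ is tight and each of its weak limits is equivalent to $Q$, that is, has the same null sets.

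\begin{theorem}\label{thm:positive}
Suppose that $\cX$ is $\sigma$-finite dimensional. For every non-atomic $Q$, we have $\liminf kS_k(Q)>0$ and the population medoids are representative. If $Q$ has no ties, the sample medoids are almost surely representative. In both cases each limit of $(\mu_k)$ has a bounded density $h$ with respect to $Q$, and if $\cX$ has order at most $N$, then
\[
\frac1{16N}\le h\le16N\qquad Q\text{-almost everywhere}.
\]
\end{theorem}

\begin{theorem}\label{thm:negative}
Suppose that $\cX$ has no isolated points and is not $\sigma$-finite dimensional. For every $\eps>0$ there are a non-atomic $Q$, a compact set $Z$ with $Q(Z)\ge1-\eps$, and integers $k_\ell\to\infty$ with the following property. For any choice of population medoids, $(\mu_{k_\ell})$ is tight and all its limits give mass zero to $Z$.
\end{theorem}

The proofs follow the medoids together with the distribution of the risk,
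\[
d\kappa_k(x):=k\,\rho_{P_k}(x,A_k)\,dP_k(x),
\]
whose total mass is at most $1+o(1)$ by \eqref{truncate} below. Embed $\cX$ homeomorphically as a Borel subset of a compact metrizable space $\bar\cX$. Every subsequence then has a further subsequence along which $(\mu_k,\kappa_k)$ converges weakly on $\bar\cX$, and we call the limit $(\mu,\kappa)$ a {\em limit pair}. When discussing a limit pair, we restrict $k$ to that subsequence. If $\mu(\cX)=1$, the portmanteau theorem shows that $\mu_k\to\mu$ weakly on $\cX$. Every neighborhood in $\bar\cX$ of a compact set $K\subset\cX$ contains some $K^r$, so that
\begin{equation}\label{usc}
\lim_{r\to0}\limsup_k\mu_k(K^r)\le\mu(K),\qquad\lim_{r\to0}\limsup_k\kappa_k(K^r)\le\kappa(K).
\end{equation}

For the population problem, we call a Borel set $Z$ {\em negligible} along a sequence of values of $k$ if there are tuples $A'_k\subset\supp(Q)$ with
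\[
|A_k'|=o(k)\quad\text{and}\quad\int_Z\rho_Q(x,A'_k)\,dQ(x)=o(1/k).
\]

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Write $\cX=\bigcup_jY_j$ with $Y_j$ closed and of order at most $N_j$. In the sample case we work on the almost sure event that \eqref{rank} holds, that $Q_n\to Q$, and that the restrictions $Q_n|_{Y_j}$ converge weakly to $Q|_{Y_j}$ for all $j$. Let $(\mu,\kappa)$ be a limit pair. Lemma~\ref{lem:lower} below gives
\begin{equation}\label{lowerj}
\kappa(K)\mu(K)\ge\frac{Q(K)^2}{4N_j}\quad\text{for all compact }K\subset Y_j\cap\supp(Q).
\end{equation}
In particular $\kappa\ne0$. In the population case $\kappa(\bar\cX)=\lim kS_k(Q)$, and as the limit pair is arbitrary, $\liminf kS_k(Q)>0$.

By Lemma~\ref{lem:exchange} below, $\mu$ and $\kappa$ have densities $h$ and $q$ with respect to $Q$, and $\|h\|_\infty\|q\|_\infty\le4$. Hence $\mu(\cX)=1$, so $(\mu_k)$ is relatively compact on $\cX$ and therefore tight. Substituting $\kappa(K)\le\|q\|_\infty Q(K)$ in \eqref{lowerj} and using inner regularity, we get
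\[
h\ge\frac1{4N_j\|q\|_\infty}\ge\frac{\|h\|_\infty}{16N_j}\quad\text{almost everywhere on }Y_j.
\]
Since $\int h\,dQ=1$, the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
We build a tree of hubs, in the manner of \citet{Preiss83} and \citet{Pestov}. Let $O$ be the union of all the open sets that are countable unions of sets of finite order. By the Lindel\"of property $O$ is itself such a set. So $Y:=\cX\setminus O$ is nonempty, and no nonempty relatively open subset of $Y$ has finite order.

Consider a ball $D=B(y,r)$ with $y\in Y$, and an integer $N\ge2$. There are $a\in\cX$ and $y_1,\dots,y_N\in Y\cap B^\circ(y,r/4)$ with $\dist(y_i,a)<r/4$ and
\[
\dist(y_i,y_j)>\max\{\dist(y_i,a),\dist(y_j,a)\}\quad\text{for all }i\ne j.
\]
These $N+1$ points are distinct. Define the children $D_i:=B(y_i,\eta)$ and the hub $H_D:=B(a,\eta)$. For $\eta\le r/8$ small enough, these balls lie in $D$ at positive distance from each other, and
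\begin{equation}\label{hub}
B(x,\dist(x,a'))\subset D\setminus\bigcup_{j\ne i}D_j\quad\text{for all }x\in D_i,\ a'\in H_D.
\end{equation}
Start from one ball at level 0 and iterate, giving $N_\ell$ children to each ball of level $\ell$, where $\sum_\ell1/N_\ell\le\eps$. Let $Z$ be the compact set of points that belong to a ball of every level.

As there are no isolated points, each hub contains a binary tree of nested closed balls in which the $2^j$ balls of generation $j$ have diameters smaller than $2^{-j}$ and smaller than their mutual distances. Equip the resulting Cantor set with its uniform measure. Define $Q$ by a random descent from the root. At a ball of level $\ell$, choose uniformly among its $N_\ell$ children and its hub. If the hub is chosen, stop and draw from its Cantor measure. If no hub is ever chosen, output the limit point in $Z$. Then $Q$ is non-atomic, $Q(Z)\ge1-\eps$, and each ball of level $\ell$ has mass $m_\ell:=\prod_{i<\ell}(N_i+1)^{-1}$.

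Take one point of $\supp(Q)$ in the hub of each ball of level $\ell$. This uses at most $1/m_\ell$ points and, by \eqref{hub}, makes $\rho_Q\le2m_{\ell+1}$ on $Z$. Hence $Z$ is negligible along $k_\ell:=\lceil\sqrt{N_\ell}/m_\ell\rceil$.

Now consider the Cantor set in the hub of the root, and choose $j$ with $2k\le2^j<4k$. For large $k$, each of its pieces of generation $j$ has diameter smaller than its distance to the rest of $\supp(Q)$. At least half of the pieces contain no entry of a given $k$-tuple in $\supp(Q)$, and on these $\rho_Q\ge m_12^{-j}$. So $S_k(Q)\ge m_1^2/(8k)$, and every limit pair has $\kappa\ne0$. Lemma~\ref{lem:exchange} concludes the proof.
\end{proof}

\subsection{Random Medoids Lemma}

Attach an independent uniform variable $\xi_a$ on $[0,1]$ to each entry of $A$, and let
\[
U(x,a):=(1-\xi_a)\,P(B^\circ(x,\dist(x,a)))+\xi_a\,P(B(x,\dist(x,a))).
\]
Then $\rho_P(x,A)=\E\min_{a\in A}U(x,a)$. If $a$ is drawn from $P$, then $U(x,a)$ is uniform. So for a tuple of $j$ independent draws, $\rho_P(x,\cdot)$ has mean $1/(j+1)$ at every $x$. This is the usual random committee bound. It implies that, for any tuple $A$, Borel set $C$ and $j\ge1$, there is a $j$-tuple $A'\subset\supp(P)$ with
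\begin{equation}\label{truncate}
\int_C\rho_P(x,A\cup A')\,dP(x)\le\int_C\min\{\rho_P(x,A),1/j\}\,dP(x).
\end{equation}
We also need a local version.

\begin{lemma}\label{lem:random}
Suppose that $P_k\to Q$ weakly. For every closed set $D$ and every $\beta>0$, there are tuples $A\subset\supp(P_k)$ with $|A|\le\beta k$ and
\[
k\int_D\rho_{P_k}(x,A)\,dP_k(x)\le\frac{Q(D)^2}\beta+o(1).
\]
If $P_k=Q$, this holds for every Borel set $D$.
\end{lemma}

\begin{proof}
Fix $r,\delta\in(0,1)$, and call $x$ light if $P_k(B^\circ(x,r))<k^{-1/2}$. Finitely many open balls of radius $r/2$ carry all but an arbitrarily small part of $P_k$ for large $k$, and such a ball has mass less than $k^{-1/2}$ if it contains a light point. So the light points have $P_k$-mass $o(1)$.

Draw $j=\lfloor\beta k\rfloor$ independent points with density $(1_{D^r}+\delta)/z$ with respect to $P_k$, where $z:=P_k(D^r)+\delta\le2$. For each of them, $\P(U(x,a)<u)\ge\delta u/z$ for all $u\in[0,1]$. Hence $\E\rho_{P_k}(x,A)\le2/(\delta j)$ for every $x$.

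Suppose that $x\in D$ is not light. For $u\le k^{-1/2}$, the event $U(x,a)<u$ forces $a\in B^\circ(x,r)\subset D^r$, so its probability is at least $u/z$. Hence
\[
\E\rho_{P_k}(x,A)=\int_0^1\P(U(x,a)\ge u)^j\,du\le\frac zj+e^{-j/(2\sqrt k)}.
\]
Integrating over $D$ and using the portmanteau theorem, we obtain the asserted bound with $Q(D)(Q(D^{2r})+\delta)$ in place of $Q(D)^2$. Now let $r,\delta\to0$.

If $P_k=Q$ and $D$ is Borel, take a closed $D'\subset D$ with $Q(D\setminus D')\le\delta^2$. Use $(\beta-2\delta)k$ points for $D'$, use \eqref{truncate} with $j=\lceil\delta k\rceil$ for $D\setminus D'$, and let $\delta\to0$.
\end{proof}

\subsection{Exchange Lemma}

We first describe how to localize a tuple $A\subset\supp(P_k)$ near a compact set $K\subset\supp(Q)$. Given $r>0$, cover $K$ by finitely many open balls of radius $r$ centered in $K$. For large $k$ each of them contains a point of $\supp(P_k)$. Let $A^{K,r}$ consist of one such point per ball, together with the entries of $A$ that lie in $K^{4r}$. Then
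\begin{equation}\label{localize}
\begin{gathered}
|A^{K,r}|\le|A\cap K^{4r}|+O(1),\\
\dist(x,A^{K,r})<3r\quad\text{and}\quad\rho_{P_k}(x,A^{K,r})\le\rho_{P_k}(x,A)\quad\text{for }x\in K^r,
\end{gathered}
\end{equation}
where the $O(1)$ term depends only on $K$ and $r$. The last inequality holds because the discarded entries are at distance more than $3r$ from $x$.

\begin{lemma}\label{lem:exchange}
Let $(\mu,\kappa)$ be a limit pair with $\kappa\ne0$. Then $\mu$ and $\kappa$ have densities $h$ and $q$ with respect to $Q$, and $\|h\|_\infty\|q\|_\infty\le4$. In the population case, $\mu(Z)=0$ for every negligible set $Z$.
\end{lemma}

\begin{proof}
Let $Z\subset\bar\cX$ be a $Q$-null Borel set or, in the population case, a negligible set. We claim that
\begin{equation}\label{product}
\kappa(C)\mu(C)\le Q(C\setminus Z)^2\quad\text{for every Borel set }C\subset\bar\cX.
\end{equation}
The idea is to remove the medoids that serve $C$ and to draw them again at random.

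We may assume that $\mu(C)>0$. Let $0<\beta<\mu(C)$ and $\eps>0$. Take a compact $K\subset\supp(Q)\setminus C$ with $Q(K)\ge1-Q(C)-\eps$. By \eqref{usc}, for all small $r$ we have $\limsup|A_k^{K,r}|/k<1-\beta$. Let $D:=\cX\setminus K^r$, so that $Q(D\setminus Z)\le Q(C\setminus Z)+\eps$.

If $Z$ is null, add to $A_k^{K,r}$ the tuple that Lemma~\ref{lem:random} provides for $D$. If $Z$ is negligible, add the tuple that it provides for $D\setminus Z$, as well as the $o(k)$ points that serve $Z$. For large $k$ the result has at most $k$ entries. By \eqref{localize} and the near optimality of $A_k$,
\[
\kappa_k(\cX)\le\kappa_k(K^r)+\frac{(Q(C\setminus Z)+\eps)^2}\beta+o(1).
\]
Letting $k\to\infty$ and then $r\to0$ gives $\kappa(C)\le\kappa(\bar\cX\setminus K)\le(Q(C\setminus Z)+\eps)^2/\beta$. This proves \eqref{product}.

Since $Q$ is non-atomic, we can partition $\bar\cX$ into Borel sets $C_1,\dots,C_m$ of $Q$-mass $1/m$. Apply \eqref{product} to $C_i\cup Z$ and sum over $i$. Both $\kappa(\bar\cX)\mu(Z)$ and $\mu(\bar\cX)\kappa(Z)$ are then at most $1/m$. As $m$ is arbitrary, $\mu(Z)=\kappa(Z)=0$. In particular the densities exist.

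Finally, let $0<u<\|h\|_\infty$ and $0<v<\|q\|_\infty$. Choose subsets of $\{h>u\}$ and $\{q>v\}$ with the same $Q$-mass $p>0$. Applied to their union, \eqref{product} gives $uvp^2\le4p^2$.
\end{proof}

\subsection{Lower Bound Lemma}

\begin{lemma}\label{lem:lower}
Let $Y$ be a closed set of order at most $N$ such that $P_k|_Y\to Q|_Y$ weakly. Every limit pair satisfies $\kappa(K)\mu(K)\ge Q(K)^2/(4N)$ for all compact $K\subset Y\cap\supp(Q)$.
\end{lemma}

\begin{proof}
Let $r<r_0/3$, and write $A=A_k^{K,r}$, $P=P_k$, $D=K^r\cap Y$ and $B_x=B(x,\dist(x,A))$. For $x\in D$, let $j(x)$ be the number of entries of $A$ closest to $x$. Let $w_a(x)=1/j(x)$ if $a$ is one of them and $w_a(x)=0$ otherwise. The masses $m_a:=\int_Dw_a\,dP$ add up to $P(D)$.

Fix $a$ with $m_a>0$ and draw $M$ independent points from $1_Dw_aP/m_a$. Join two of them, $x$ and $y$, if $y\in B_x$ or $x\in B_y$. By \eqref{order}, this graph has no independent set of size $N+1$. By Tur\'an's theorem it has at least $M^2/(2N)-M/2$ edges. Taking expectations and letting $M\to\infty$, we see that two points are joined with probability at least $1/N$. Therefore
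\[
\frac{m_a^2}N\le2\int_D\int_{B_x\cap D}w_a(x)w_a(y)\,dP(y)\,dP(x).
\]
We have $\sum_aw_a(x)w_a(y)\le1/j(x)$ and $P(B_x)/j(x)\le2\rho_P(x,A)$. Summing over $a$, and using the Cauchy--Schwarz inequality and \eqref{localize}, we get
\[
\frac{P_k(D)^2}{N|A|}\le4\int_D\rho_{P_k}(x,A)\,dP_k(x)\le\frac4k\,\kappa_k(K^r).
\]
Here $\liminf P_k(D)\ge Q(K)$ and $|A|/k\le\mu_k(K^{4r})+o(1)$. We conclude with \eqref{usc}.
\end{proof}

\section{Convergence to the Underlying Distribution}\label{sec:ergodic}

We now ask when the limit is exactly $Q$. This section concerns the population problem, so we may assume that $\cX=\supp(Q)$.

A {\em local similarity} of $Q$ is a bijection $g:U\to V$ between open subsets of $\cX$ that multiplies all distances by the same constant, and such that
\[
Q(gC)=\int_CJ_g\,dQ\quad\text{for all Borel }C\subset U,
\]
for some continuous $J_g:U\to(0,\infty)$. The inverse of $g$ is then a local similarity too. A bounded measurable function $\phi$ on $\cX\times(0,\infty)$, continuous in its second argument, is {\em invariant} if for every local similarity
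\begin{equation}\label{invariant}
\phi\big(gx,\,s/J_g(x)\big)=\phi(x,s)\quad\text{for almost every }x\in U\text{ and all }s>0.
\end{equation}
We say that $Q$ is {\em of type $\mathrm{III}_1$} if every invariant function is almost everywhere constant. The name comes from nonsingular ergodic theory: the map in \eqref{invariant} is the extension of \citet{Maharam}, whose ergodicity corresponds to this type in the classification of \citet{Krieger}.

\begin{theorem}\label{thm:ergodic}
Suppose that $Q$ is non-atomic and of type $\mathrm{III}_1$, and that $\liminf kS_k(Q)>0$. Then the population medoids satisfy $\mu_k\to Q$ weakly.
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:positive}, the condition on $S_k(Q)$ is automatic in a $\sigma$-finite dimensional space. We do not need to know the limit of $kS_k(Q)$, or even that it exists.
\end{remark}

\begin{proof}
We replace the constraint on the number of medoids with a price, a standard device in quantization \citep{GLL}. For a Borel set $C$ and $t>0$, let
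\[
F(C,t):=\inf_A\Big\{t\int_C\rho_Q(x,A)\,dQ(x)+\frac{|A|}t\Big\},
\]
the infimum being over all tuples. Let $(\mu,\kappa)$ be a limit pair. By Lemma~\ref{lem:represent} below and the assumption on the type, there are a further subsequence and a constant $b\ge0$ such that
\begin{equation}\label{constant}
F(C,ks)\to2b\,Q(C)\quad\text{for all Borel }C\text{ and all }s>0.
\end{equation}
Testing $F(K,ks)$ with $A_k^{K,r}$, and using \eqref{localize} and \eqref{usc}, we obtain
\begin{equation}\label{local}
s\,\kappa(K)+\mu(K)/s\ge2b\,Q(K)\quad\text{for all compact }K\subset\supp(Q)\text{ and all }s>0.
\end{equation}

Next we show that $\kappa(\bar\cX)\le b^2$. Fix $s>0$ with $sb<1$, and let $A'_k$ attain $F(\cX,ks)$ up to $o(1)$. Along a further subsequence, $kS(A'_k,Q)\to\sigma$ and $|A'_k|/k\to\nu$. By \eqref{constant}, $s'\sigma+\nu/s'\ge2b$ for all $s'>0$, with equality at $s'=s$. Differentiating there gives $s\sigma=\nu/s=b$. In particular $\nu<1$, so that
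\[
\kappa(\bar\cX)=\lim kS_k(Q)\le\sigma=b/s.
\]
The left side is positive, hence $b>0$, and letting $s\uparrow1/b$ gives $\kappa(\bar\cX)\le b^2$. The next lemma now shows that $\mu=Q$.
\end{proof}

\begin{lemma}\label{lem:equality}
If a limit pair satisfies \eqref{local} and $\kappa(\bar\cX)\le b^2$ for some $b>0$, then $\mu=Q$ and $\kappa=b^2Q$.
\end{lemma}

\begin{proof}
By inner regularity, \eqref{local} holds for all Borel sets $C\subset\bar\cX$. At $s=1/b$ it says that the measure $\kappa/b+b\mu$, whose mass is at most $2b$, dominates $2bQ$. So the two are equal. Hence $s=1/b$ minimizes $s\kappa(C)+\mu(C)/s$ for every $C$, which gives $\kappa(C)/b=b\mu(C)=bQ(C)$.
\end{proof}

\subsection{Representation Lemma}

The next lemma follows the localization method of $\Gamma$-convergence; see \citet{BJM} for $\Gamma$-limits of metric location problems. The invariance comes from the use of ranks. Rescaling the distances leaves $\rho_Q$ unchanged, and multiplying the measure locally by $J$ multiplies the local risk by $J^2$, in any dimension.

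\begin{lemma}\label{lem:represent}
Every sequence $k\to\infty$ has a subsequence along which
\[
F(C,ks)\to\int_C\phi(x,s)\,dQ(x)\quad\text{for all Borel }C\text{ and all }s>0,
\]
where $\phi$ is an invariant function with values in $[0,2]$.
\end{lemma}

\begin{proof}
The function $F$ is monotone in $C$, and it is subadditive in $C$ because tuples can be concatenated. It also satisfies
\begin{equation}\label{lipschitz}
F(C,t')\le L\,F(C,t)\quad\text{when }1/L\le t'/t\le L.
\end{equation}
Optimizing over $\beta$ in Lemma~\ref{lem:random} gives $\limsup_{t\to\infty}F(C,t)\le2Q(C)$. Consequently
\begin{equation}\label{symmetric}
\limsup_{t\to\infty}|F(C,t)-F(C',t)|\le2Q(C\triangle C').
\end{equation}
If $K_1$ and $K_2$ are disjoint compact sets, then $K_1^{4r}$ and $K_2^{4r}$ are disjoint for small $r$, and \eqref{localize} gives
\[
F(K_1,t)+F(K_2,t)\le F(K_1\cup K_2,t)+O(1/t).
\]
By \eqref{symmetric} and inner regularity, the same holds for disjoint Borel sets with an error $o(1)$.

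Extract a subsequence along which $F(C,ks)$ converges for all rational $s$ and all $C$ in a countable algebra that generates the Borel sets. By \eqref{symmetric} and \eqref{lipschitz}, it then converges for all $C$ and $s$. The limit is additive in $C$ and at most $2Q(C)$, so it is a measure with a density $\phi(\cdot,s)\in[0,2]$. Outside a single null set, on which we put $\phi=0$, the densities at rational $s$ inherit \eqref{lipschitz}. Extending by continuity, we obtain versions for all $s$ with $\phi(x,s')\le L\phi(x,s)$ whenever $1/L\le s'/s\le L$.

It remains to prove invariance. Let $g:U\to V$ be a local similarity. Fix $J>0$ and $L>1$, and let $K$ be a compact subset of the open set $W:=\{x\in U:J/L<J_g(x)<JL\}$. For small $r$ we have $K^{4r}\subset W$, and $g$ maps every ball or sphere of radius less than $3r$ centered at $x\in K$ onto the corresponding ball or sphere centered at $gx$. For any tuple $A$ and any $x\in K$, we therefore have
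\[
\rho_Q(gx,gA^{K,r})\le JL\,\rho_Q(x,A^{K,r})\le JL\,\rho_Q(x,A).
\]
Integration over $gK$ contributes another factor of at most $JL$, so
\[
F(gK,t/J)\le JL^2F(K,t)+O(1/t).
\]
With $t=ks$, this gives in the limit
\[
\int_K\phi(gx,s/J)\,J_g(x)\,dQ(x)\le JL^2\int_K\phi(x,s)\,dQ(x).
\]
As $K$ is arbitrary, $\phi(gx,s/J_g(x))\le L^4\phi(x,s)$ almost everywhere on $W$. Let $J$, $L$ and $s$ range over the rationals and use continuity in $s$. This proves that the left side of \eqref{invariant} is at most the right side. The same argument for $g^{-1}$ gives the reverse inequality.
\end{proof}

\subsection{Self-Similar Examples}

\begin{corollary}\label{cor:similar}
Let $Q=\sum_{i=1}^mp_i\,Q\circ g_i^{-1}$ on $\R^d$, where the $p_i$ are positive and the $g_i$ are contracting similarities such that the sets $g_i(\supp(Q))$ are disjoint. If $\log p_i/\log p_j$ is irrational for some $i,j$, then the population medoids satisfy $\mu_k\to Q$.
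\end{corollary}

\begin{proof}
Each $g_i$ is a local similarity with $J_{g_i}=p_i$. If $\phi$ is invariant, then $\bar\phi(s):=\int\phi(x,s)\,dQ(x)$ is bounded and continuous, and $\bar\phi(s)=\sum_ip_i\bar\phi(p_is)$. By the theorem of \citet{CD}, a bounded continuous solution of $\psi(u)=\sum_ip_i\psi(u+u_i)$ has every $u_i$ as a period. The numbers $\log p_i$ generate a dense subgroup of $\R$, so $\bar\phi$ is constant.

The average of $\phi(\cdot,s)$ over the cylinder $g_{i_1}\cdots g_{i_\ell}(\cX)$ is $\bar\phi(p_{i_1}\cdots p_{i_\ell}s)$, which is that same constant. The cylinders generate the Borel sets, so $\phi$ is almost everywhere constant. Theorems~\ref{thm:positive} and~\ref{thm:ergodic} apply.
\end{proof}

\begin{remark}
The irrationality condition cannot be dropped, so Theorem~\ref{thm:positive} cannot be improved to $h=1$ even on the real line. Let $Q$ be the uniform measure on the middle-thirds Cantor set. A tuple that misses one half of the set has risk at least $1/4$, while a tuple that meets both halves serves them separately. Since $S_i\le1/2$ for all $i$, it follows that $S_k=\frac14\min_{0<i<k}(S_i+S_{k-i})$ for $k\ge2$. By convexity and induction, $S_k/S_1$ is the piecewise linear interpolation of $1/k$ between the powers of 2. For $k=3\cdot2^m$ the minimum is then attained at $i=2^{m+1}$. So there are optimal tuples with two thirds of their entries in the left half.
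\end{remark}

\section{Densities on Normed Spaces and Manifolds}\label{sec:density}

Let $E$ be a $d$-dimensional normed space, identified with $\R^d$ in such a way that its unit ball has volume 1. We write $|C|$ for the volume of $C\subset E$ and $\|y-A\|$ for the distance from $y$ to $A$. Define
\[
c_E:=\inf_{j\ge1}\ j\min_{|A|=j}\int_{[0,1]^d}\|y-A\|^d\,dy.
\]
Zador's theorem \citep[Th 6.2]{GL00} states that $c_E>0$ and that, for every compact $C\subset E$ of positive volume,
\begin{equation}\label{zador}
j\min_{|A|=j}\int_C\|y-A\|^d\,dy\to c_E|C|^2,\qquad j\to\infty.
\end{equation}
For example, $c_E=1/2$ on the line and $c_E=5\pi/(18\sqrt3)\approx0.504$ in the Euclidean plane \citep[Sec 8]{GL00}.

Say that $\cX$ is {\em modeled on $E$} if, for every $L>1$, every point has an open neighborhood that is $L$-bi-Lipschitz to an open subset of $E$. Examples are $E$ itself, complete connected Riemannian manifolds, and closed $C^1$ submanifolds of a Euclidean space with the ambient distance. In the first two examples all spheres have measure zero, so a distribution with a density has no ties.

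\begin{theorem}\label{thm:density}
Suppose that $\cX$ is modeled on $E$ and that $Q$ is absolutely continuous with respect to the $d$-dimensional Hausdorff measure. Then $kS_k(Q)\to c_E$, and the population medoids satisfy $\mu_k\to Q$. If $Q$ has no ties and $n/k\to\infty$, then the sample medoids satisfy, in probability,
\[
k\,S_{\rm rank}(A_k)\to c_E\qquad\text{and}\qquad\mu_k\to Q.
\]
\end{theorem}

\begin{proof}
For $L>1$, call a compact set $K\subset\supp(Q)$ {\em $L$-flat} if there are $r_0>0$ and a homeomorphism $\pi$ from an open set $U\supset K$ onto an open subset of $E$ such that
\begin{gather}
L^{-1}|\pi C|\le Q(C)\le L|\pi C|\quad\text{for all Borel }C\subset K,\label{flat1}\\
L^{-1}\|\pi x-\pi y\|^d\le Q(B^\circ(x,\dist(x,y)))\le Q(B(x,\dist(x,y)))\le L\|\pi x-\pi y\|^d,\label{flat2}
\end{gather}
the latter for all $x\in K$ and $y\in U$ with $\dist(x,y)\le r_0$. For each $L$, countably many disjoint $L$-flat sets cover $Q$-almost all of $\cX$. Indeed, take charts with bi-Lipschitz constant close to 1, and split each into sets on which the density is within a factor close to 1 of a constant $f>0$. Multiply the chart by $f^{1/d}$, and apply the Lebesgue differentiation theorem and Egorov's theorem.

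{\em Lower bound.} Let $(\mu,\kappa)$ be a limit pair of population medoids, let $K$ be $L$-flat, and let $\beta>\mu(K)$. For small $r$ and large $k$, the tuple $A_k^{K,r}$ lies in $U$ and has at most $\beta k$ entries. By \eqref{localize}, \eqref{flat1}, \eqref{flat2} and \eqref{zador},
\[
\kappa_k(K)\ge kL^{-2}\int_{\pi K}\|y-\pi A_k^{K,r}\|^d\,dy\ge\frac{c_EQ(K)^2}{L^4\beta}-o(1).
\]
Thus $\kappa(K)\mu(K)\ge L^{-4}c_EQ(K)^2$, and so $s\kappa(K)+\mu(K)/s\ge2L^{-2}\sqrt{c_E}\,Q(K)$ for all $s>0$. Compact subsets of flat sets are flat. Summing over disjoint flat sets and letting $L\to1$, we obtain \eqref{local} with $b=\sqrt{c_E}$.

{\em Upper bound.} For $T>0$, define the truncated risk
\[
S^T(A,P):=\int\min\{k\rho_P(x,A),T\}\,dP(x).
\]
Fix $\delta,\eps>0$ and put $T=1/\delta$. Lemma~\ref{lem:approx} below provides at most $k$ sample points, which lie in $\supp(Q)$, with $S^T(A,Q)\le c_E+\eps+o_{\P}(1)$. When there are no ties, Lemma~\ref{lem:uniform} gives the same bound for $S^T(A,Q_n)$. By \eqref{truncate}, adding $\lceil\delta k\rceil$ points removes the truncation. Apply this with $\lfloor k/(1+2\delta)\rfloor$ in place of $k$, and let $\delta,\eps\to0$. We get
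\begin{equation}\label{upper}
kS_k(Q)\le c_E+o(1),\qquad kS_k(Q_n)\le c_E+o_{\P}(1),
\end{equation}
the second when there are no ties. The claims on the population problem now follow from Lemma~\ref{lem:equality}.

{\em Sample medoids.} By Lemma~\ref{lem:uniform}, $S^T(A_k,Q)\le kS(A_k,Q_n)+o_{\P}(1)$ for every fixed $T$, and hence also for some $T=T_k\to\infty$. By \eqref{truncate} and \eqref{upper}, we can add $\lceil k/T_k\rceil=o(k)$ points of $\supp(Q)$ to $A_k$ so that the resulting tuple $A_k^+$ satisfies
\[
kS(A_k^+,Q)\le kS(A_k,Q_n)+o_{\P}(1)\le c_E+o_{\P}(1).
\]
The left side is at least $c_E-o(1)$ by the population result. With \eqref{rank}, this proves that $kS_{\rm rank}(A_k)\to c_E$. It also shows that every subsequence has a further subsequence along which the $A_k^+$ are almost surely population medoids. Along it their empirical distribution converges to $Q$, and so does $\mu_k$.
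\end{proof}

\subsection{Approximation Lemma}

\begin{lemma}\label{lem:approx}
Let $\cX$ and $Q$ be as in the first sentence of Theorem~\ref{thm:density}, and let $n/k\to\infty$. For all $T,\eps>0$, there are tuples $A$ of at most $k$ sample points with $S^T(A,Q)\le c_E+\eps+o_{\P}(1)$.
\end{lemma}

\begin{proof}
Fix $L\in(1,2)$ and $\eta\in(0,1)$. Take a $j$-tuple $\Pi$ that attains $c_E$ up to $\eta$, and let $\Lambda:=j^{1/d}(\Pi+\mathbb{Z}^d)$. This periodic set has density at most 1, and the mean of $\|y-\Lambda\|^d$ over a period is at most $c_E+\eta$. Let $\Lambda_k:=(L^2/k)^{1/d}\Lambda$.

Choose finitely many disjoint $L$-flat sets of total mass at least $1-\eta$. For each such set $K$, assign to every $y\in\pi K$ a closest point $b(y)\in\Lambda_k$, with a fixed rule for ties. These points lie within $O(k^{-1/d})$ of the compact set $\pi K$, so their number is at most
\[
kL^{-2}(|\pi K|+o(1))\le k\,(Q(K)/L+o(1)).
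\]
For each of them, put in $A$ a sample point $x_i\in K$ with $\|\pi x_i-b(y)\|\le\eta k^{-1/d}$, if there is one. For large $k$ we have $|A|\le k$.

Let $y$ be a Lebesgue density point of $\pi K$. The ball of radius $\eta k^{-1/d}$ around $b(y)$ meets $\pi K$ in a set of volume $(1+o(1))\eta^d/k$. Since $n/k\to\infty$, the required sample point exists with probability tending to 1. By bounded convergence, the set of $y\in\pi K$ for which it does not exist has volume $o_{\P}(1)$. For all other $y$ and large $k$, \eqref{flat2} gives
\[
k\rho_Q(\pi^{-1}y,A)\le L\big(k^{1/d}\|y-\Lambda_k\|+\eta\big)^d.
\]
The right side is a fixed bounded periodic function of $k^{1/d}y$, so its integral over $\pi K$ converges to $|\pi K|$ times its mean. By Minkowski's inequality, that mean is at most $L^3c_\eta$, where $c_\eta:=((c_E+\eta)^{1/d}+\eta)^d$. Using \eqref{flat1} twice and summing over the flat sets, we get
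\[
S^T(A,Q)\le L^5c_\eta+T\eta+o_{\P}(1).
\]
It remains to take $L$ close to 1 and $\eta$ small.
\end{proof}

\subsection{Sample Compression Lemma}

The medoids are specified by at most $k$ indices, so a union bound over index sets suffices, as in sample compression arguments. No geometric assumption is needed.

\begin{lemma}\label{lem:uniform}
Suppose that $Q$ has no ties, $k\to\infty$ and $n/k\to\infty$. For every $T>0$, the maximum of $|S^T(A,Q_n)-S^T(A,Q)|$ over all tuples $A$ of at most $k$ sample points tends to 0 in probability.
\end{lemma}

\begin{proof}
Given $x_i$, the variables $Q(B(x_i,\dist(x_i,x_j)))$, $j\ne i$, are iid uniform. Let $H_i$ be their empirical distribution function. Almost surely $\min_{a\in A}R_i(a)/(n-1)=H_i(\rho_Q(x_i,A))$ for all nonempty tuples of sample points. Let
\[
\Delta_i:=\sup_{u\in[0,1]}\big|\min\{kH_i(u),T\}-\min\{ku,T\}\big|.
\]
For $v\le T\le k$, the variable $kH_i(v/k)$ has mean $v$ and variance at most $vk/(n-1)\to0$. By monotonicity $\Delta_1\to0$ in probability. The $\Delta_i$ are bounded and identically distributed, so $\frac1n\sum_i\Delta_i\to0$ in probability. By \eqref{rank}, uniformly in $A$,
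\[
S^T(A,Q_n)=\frac1n\sum_{i=1}^n\min\{k\rho_Q(x_i,A),T\}+o_{\P}(1).
\]
In the absence of ties, this average and $S^T(A,Q)$ only depend on the set of indices used by $A$. Fix that set and condition on the corresponding points. They affect the average by at most $kT/n$. By Hoeffding's inequality, the average over the other points differs from $S^T(A,Q)$ by more than $\eps$ with probability at most $2\exp(-2(n-k)\eps^2/T^2)$. There are at most $(en/k)^k=e^{o(n)}$ index sets, and the result follows.
\end{proof}

\section{Gaussian Measures}\label{sec:gauss}

Let $\gamma$ be a centered Gaussian measure on an infinite-dimensional separable Hilbert space $\cH$, with covariance eigenvalues $\lambda_j>0$. We use coordinates in an eigenbasis. The number of eigenvalues per octave is
\[
\nu(\theta):=\#\{j:\theta\le\lambda_j\le2\theta\}.
\]
It is bounded when $\lambda_j=e^{-cj}$. It tends to infinity as $\theta\to0$ for Brownian motion in $L^2[0,1]$, where $\lambda_j=\pi^{-2}(j-1/2)^{-2}$.

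\begin{theorem}\label{thm:gauss}
\begin{enumerate}
\item[(a)] If $\nu$ is bounded, then $\liminf kS_k(\gamma)>0$, and the population medoids of $\gamma$ satisfy $\mu_k\to\gamma$.
\item[(b)] If $\nu(\theta)\to\infty$ as $\theta\to0$, then $kS_k(\gamma)\to0$. Moreover, let $Q=(1-\eps)\gamma+\eps Q'$, where $0<\eps<1$ and $Q'$ is non-atomic and carried by a finite-dimensional subspace $E$. Then, for the population medoids of $Q$, the sequence $(\mu_k)$ is tight and all its limits are carried by $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the tilting of rate-distortion theory \citep{DK}. The same Gaussian kernel appears in \citet{LDT}. For $\theta>0$, let
\[
w_j:=\frac{\lambda_j}{\lambda_j+\theta},\quad M:=\sum_jw_j^2,\quad V:=\sum_jw_j(1-w_j),\quad R:=-\frac12\sum_j\log(1-w_j),
\]
and
\[
\iota(x,y):=R+\sum_j\frac{x_j^2}{2(\lambda_j+\theta)}-\frac{\|x-y\|^2}{2\theta}.
\]
Then $e^{\iota(x,y)}d\gamma(y)$ is a probability measure for each $x$. Let $X\sim\gamma$ and, given $X=x$, draw $Y$ from this measure. In terms of independent standard normal variables $z_j$ and $\xi_j$, we have $X_j=\sqrt{\lambda_j}\,z_j$ and $Y_j=w_jX_j-\sqrt{\theta w_j}\,\xi_j$, and
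\begin{equation}\label{info}
I:=\iota(X,Y)=R+\frac12\sum_jw_j^2z_j^2-\sum_j\Big(\frac12w_j\xi_j^2+w_j\sqrt{1-w_j}\,z_j\xi_j\Big).
\end{equation}
The mean of $I$ is $\tau:=R-V/2\ge0$. Define
\[
T:=\sqrt M\,e^\tau,\qquad B_x:=\{y:\iota(x,y)\ge\tau\}.
\]
The set $B_x$ is a closed ball centered at $x$. The number $T$ is continuous in $\theta$, and $M,T\to\infty$ as $\theta\to0$. So we may prescribe any large values of $T$, with $\theta\to0$ as $T\to\infty$. Lemma~\ref{lem:ball} below shows that $\gamma(B_X)$ is of order $1/T$.

We use the following bound several times. Consider a convergent sum of independent terms $\alpha_j\xi_j^2/2+\beta_j\xi_j+\beta'_j$, where $|\alpha_j|\ge a_j$ for some $a_j\in[0,1]$ with $m:=\sum_ja_j^2\ge4$. Its characteristic function has modulus at most
\begin{equation}\label{fourier}
\prod_j(1+a_j^2t^2)^{-1/4}\le(1+t^2)^{-m/4}\le(1+mt^2/4)^{-1}.
\end{equation}
By Fourier inversion, the sum has a density bounded by $m^{-1/2}$.

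(a) Since $w_j(1-w_j)\le\min\{\lambda_j/\theta,\theta/\lambda_j\}$, the quantity $V$ is bounded by a constant $V_0$. Fix $a\in\cH$. Completing the square in each coordinate shows that $e^{\iota(x,a)}d\gamma(x)$ is a multiple of a product Gaussian law with variances $\theta w_j/(1-w_j+w_j^2)\le\theta$, and that its total mass is at most
\[
\prod_j(1-w_j+w_j^2)^{-1/2}\le e^{V_0}.
\]
The coefficient of $x_j^2$ in $\iota(x,a)$ is $-w_j/(2\theta)$. Under that law, \eqref{fourier} therefore applies to $\iota(\cdot,a)$ with $a_j=w_j^2$, and $m=\sum_jw_j^4\ge M-2V$. For small $\theta$ and all $a$, it follows that
\[
\gamma\{x:a\in B_x\}=\int_{\iota(x,a)\ge\tau}e^{-\iota(x,a)}\,e^{\iota(x,a)}d\gamma(x)\le\frac{e^{V_0}e^{-\tau}}{\sqrt{M-2V}}\le\frac{2e^{V_0}}T.
\]
Take $T=8e^{V_0}k$. For any $k$-tuple $A$, the points $x$ such that $B_x$ misses $A$ have mass at least $3/4$, and they satisfy $\rho_\gamma(x,A)\ge\gamma(B_x)$. By Lemma~\ref{lem:ball}, $\gamma(B_x)\ge c/T$ on a set of mass at least $3/4$. So $S_k(\gamma)\ge c/(2T)$, which is the first claim. The second follows from Theorem~\ref{thm:ergodic} and Lemma~\ref{lem:type} below.

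(b) Choose a set $\mathcal{J}$ of $p:=\lfloor\nu(\theta)/8\rfloor$ indices with $\lambda_j\in[\theta,2\theta]$. For all eigenvalues in that range $w_j\in[1/2,2/3]$, so $M\ge\nu(\theta)/4\ge2p$. The hubs will be drawn from
\[
G:=\Big\{y:\sum_{j\in\mathcal{J}}y_j^2/\lambda_j\le8p/9\Big\}.
\]
Since $p\to\infty$, we have $\gamma(G)\to0$. On the other hand, the variables $Y_j/\sqrt{\lambda_j}$, $j\in\mathcal{J}$, are independent centered normal with variances $1-w_j+w_j^2\le7/9$. Hence $\P(Y\in G)\to1$.

Given $X$ and $(Y_j)_{j\in\mathcal{J}}$, the density of $I$ is at most $(M-p)^{-1/2}$ by \eqref{fourier}. Therefore
\[
T\,\E\,\gamma(B_X\setminus G)=\sqrt M\,\E\big[e^{\tau-I}\,1_{\{I\ge\tau,\ Y\notin G\}}\big]\le\sqrt2\,\P(Y\notin G)\to0.
\]
By Lemma~\ref{lem:ball}, $T\gamma(B_X\cap G)$ is then bounded away from 0 in probability. Draw $\lceil T\sqrt{\gamma(G)}\rceil=o(T)$ independent points from $\gamma(\cdot\mid G)$. They all miss $B_X$ with probability at most
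\[
\E\exp\Big(-T\gamma(B_X\cap G)/\sqrt{\gamma(G)}\Big)\to0.
\]
So some tuple of size $o(T)$ has $\rho_\gamma(x,A)\le\gamma(B_x)\le1/T$ outside a set of mass $o(1)$. Take $T=k/\delta$ and add $\lceil\delta k\rceil$ points as in \eqref{truncate}. The resulting tuple has $(\delta+o(1))k$ entries and risk at most $(\delta+o(1))/k$. As $\delta$ is arbitrary, the whole space is negligible for $\gamma$. In particular $kS_k(\gamma)\to0$.

Now consider the mixture. If $K\subset\cH\setminus E$ is compact, then $Q=(1-\eps)\gamma$ on $K^{4r}$ for small $r$, so $K$ is negligible for $Q$ by \eqref{localize}. We can choose $K$ so that the rest of $\cH\setminus E$ has mass at most $\delta^2$. By \eqref{truncate}, $\lceil\delta k\rceil$ further points serve that rest at cost at most $\delta/k$. Hence $\cH\setminus E$ is negligible for $Q$. Finally, $E$ has finite order in $\cH$, because $E$ and any one point span a space of dimension at most $\dim(E)+1$. By Lemma~\ref{lem:lower} every limit pair has $\kappa\ne0$, and Lemma~\ref{lem:exchange} concludes the proof.
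\end{proof}

\subsection{Small Ball Lemma}

\begin{lemma}\label{lem:ball}
For small $\theta$, we have $\gamma(B_x)\le1/T$ for $\gamma$-almost every $x$. For every $\eta>0$ there is $c>0$ such that $\gamma\{x:\gamma(B_x)\ge c/T\}\ge1-\eta$ for all small $\theta$.
\end{lemma}

\begin{proof}
Let $f_X$ be the density of $I$ given $X$. Then
\[
T\gamma(B_X)=\sqrt M\int_0^\infty e^{-u}f_X(\tau+u)\,du.
\]
The first claim follows from \eqref{fourier} with $a_j=w_j$.

By \eqref{info}, given $X$, the variable $I$ is a sum of independent terms. Its mean is $\tau+\frac12\sum_jw_j^2(z_j^2-1)$, and its variance is $\sum_jw_j^2(\frac12+(1-w_j)z_j^2)\ge M/2$. The third absolute central moments of the terms add up to at most a constant times $\sum_jw_j^3(1+|z_j|^3)$. By the inequalities of Chebyshev and Markov, there is $C=C(\eta)$ such that, with probability at least $1-\eta$, the mean is within $C\sqrt M$ of $\tau$, and both the variance and the sum of third moments are at most $CM$.

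On this event, Lyapunov's theorem shows that the conditional characteristic function of the standardized sum converges to $e^{-t^2/2}$, uniformly in $X$. By \eqref{fourier} it is dominated by $(1+t^2/(4C))^{-1}$. By Fourier inversion, the standardized density converges uniformly to the standard normal density. Hence $\sqrt Mf_X$ is bounded below on $[\tau,\tau+1]$ by a positive constant that only depends on $C$.
\end{proof}

\subsection{Ergodicity Lemma}

\begin{lemma}\label{lem:type}
The measure $\gamma$ is of type $\mathrm{III}_1$.
\end{lemma}

\begin{proof}
Write $x_j=\sqrt{\lambda_j}\,z_j$ and $\chi_m(x):=\frac12\sum_{j\le m}z_j^2$. A translation $g$ of the first $m$ coordinates is a local similarity with $J_g(x)=\exp(\chi_m(x)-\chi_m(gx))$. If $\phi$ is invariant, then $\phi(x,e^{u+\chi_m(x)})$ is almost everywhere unchanged by each such translation. By Fubini's theorem and continuity in $u$, there is a function $\psi_m$ with $|\psi_m|\le\|\phi\|_\infty$ such that, for almost every $x$ and all $u$,
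\[
\phi(x,e^u)=\psi_m\big((z_j)_{j>m},\,u-\chi_m(x)\big).
\]
Fix $\ell$ and $u$, and let $W$ be a bounded function of $z_1,\dots,z_\ell$. The variable $\chi_m-\chi_\ell$ is half a chi-squared variable with $m-\ell$ degrees of freedom, and it is independent of $(z_j)_{j\le\ell}$ and $(z_j)_{j>m}$. As $m\to\infty$, the total variation distance between its law and any fixed translate of that law tends to 0. Conditioning on $z_1,\dots,z_\ell$ and using bounded convergence, we get
\[
\E[W\phi(X,e^u)]=\E[W]\ \E\,\psi_m\big((z_j)_{j>m},\chi_\ell-\chi_m\big)+o(1).
\]
Comparing with the case $W=1$, $u=0$ gives $\E[W\phi(X,e^u)]=\E[W]\,\E\phi(X,1)$. Since $\ell$, $W$ and $u$ are arbitrary, $\phi$ is almost everywhere constant.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that ordinal medoids are representative of every non-atomic distribution on a $\sigma$-finite dimensional space, and that they reproduce the distribution exactly in the settings of Sections~\ref{sec:ergodic} and~\ref{sec:density}. Several questions remain.

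\subsection{Samples and Algorithms}

Theorems~\ref{thm:positive} and~\ref{thm:density} cover sample medoids for every $k\to\infty$ with $k=o(n)$. Our other results concern the population problem. We do not know whether Theorem~\ref{thm:ergodic} extends to that whole range, since in a general space the best medoids may lie in sets too small to be sampled. All the results assume that the criterion is minimized up to $o(1/k)$, so they say nothing about the local optima returned by swap heuristics.

\subsection{Quadruple Comparisons}

The other criterion of \citet{ACJ} ranks all the pairwise distances together, so the loss is the same function of the distance at every point. For a square-integrable density $f$ on $\R^d$, this loss behaves like a multiple of $t^d$ near 0. That suggests a limiting density proportional to $\sqrt f$, which we have not proved. If so, the two kinds of ordinal information lead to different prototypes.

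\subsection{Brownian Motion Alone}

When $kS_k(Q)\to0$, every limit pair has $\kappa=0$, and our arguments give no information on $\mu$. Theorem~\ref{thm:gauss} shows that Brownian motion receives a vanishing share of the medoids in a mixture, but it does not describe the medoids of Brownian motion alone. Finding their limiting distribution, and the exact rate of $S_k$, would require a local analysis at the scale of $S_k$ instead of $1/k$.

\end{document}
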